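\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}

\newcommand{\eps}{\epsilon}
\newcommand{\zo}{\{0,1\}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\rel}{\mathrm{rel}}
\newcommand{\rv}[1]{\boldsymbol{#1}}
\newcommand{\Dyes}{\mathcal{D}_{\mathrm{yes}}}
\newcommand{\Dno}{\mathcal{D}_{\mathrm{no}}}
\newcommand{\Pyes}{\mathcal{P}_{\mathrm{yes}}}
\newcommand{\Pno}{\mathcal{P}_{\mathrm{no}}}
\newcommand{\GC}{\textsf{GC}}
\newcommand{\SC}{\textsf{SC}}

\title{Tight bounds for non-adaptive junta testing\\
for every $k<n$, with small error, and with a gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that non-adaptively testing whether $f\colon\zo^n\to\zo$ is a $k$-junta or $\eps$-far
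from every $k$-junta takes
\[
\Theta\Big(\frac{k\sqrt r}{\eps}\,\log\frac{2k}{r}\Big)\ \text{ queries,}\qquad r=\min\{k,\,n-k\},
\]
for all large $k$, \emph{every} $n>k$, and $2^{-(1-\Omega(1))k}\le\eps\le1/6$. The
$\widetilde\Omega(k^{3/2}/\eps)$ lower bound of Chen, Servedio, Tan, Waingarten and Xie assumes
$n-k=\Omega(n)$, and without this assumption the known bounds were polynomially far apart. We also
find, up to constant factors, the dependence on the error probability $\delta$ over a wide range,
and the cost of rejecting only functions that are far from $(k+g)$-juntas, for $g\le r/2$. For
example, when $n\ge2k$ and $\log(1/\delta)\le k/\mathrm{polylog}\,k$, error $\delta$ costs
$\Theta(k^{3/2}\sqrt{\log(1/\delta)}/\eps)$ queries, so independent repetition is not optimal.
\end{abstract}

\section{Introduction}

The subject of this paper is the number of queries needed to test, without adaptivity, whether a
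Boolean function ignores a prescribed number of its variables. A function $f\colon\zo^n\to\zo$ with
at most $k$ relevant variables is called a \emph{$k$-junta}. It is \emph{$\eps$-far} from a class
of functions if it differs from each member on at least $\eps2^n$ inputs. An \emph{$\eps$-tester
for $k$-juntas with error $\delta$} is a randomized algorithm that queries $f$, accepts each
$k$-junta with probability at least $1-\delta$, and rejects each function that is $\eps$-far from
$k$-juntas with probability at least $1-\delta$. The default is $\delta=1/3$. The tester is
\emph{non-adaptive} if its list of queries is determined by its coins alone.

Junta testing was introduced by Fischer, Kindler, Ron, Safra and Samorodnitsky~\cite{FKRSS}. For
adaptive testers, Chockler and Gutfreund~\cite{CG} proved an $\Omega(k)$ lower bound and
Blais~\cite{Bla09} an $O(k\log k+k/\eps)$ upper bound, which Sa\u{g}lam~\cite{Sag} matched for
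constant $\eps$ and large $n$. For very small $\eps$, Bshouty and Haddad~\cite{BH} recently gave an
adaptive tester with $O(k2^k+1/\eps)$ queries.

Non-adaptive testing is more expensive. The $\widetilde O(k^2)/\eps$ upper bound of~\cite{FKRSS}
was reduced to $O(k^{3/2}\log^3k/\eps)$ by Blais~\cite{Bla08}. Lower bounds nearly linear in $k$
appeared in \cite{Bla08,BGMW,STW}. Chen, Servedio, Tan, Waingarten and Xie~\cite{CSTWX} then proved
a lower bound of $\widetilde\Omega(k^{3/2}/\eps)$ for $k\le\alpha n$, where $\alpha<1$ is a constant.
Written out, their proof gives
\[
\Omega\Big(\frac{k^{3/2}}{\eps\,\log^3k\,\log^3(k/\eps)}\Big)
\]
for $\eps$ above a threshold that exceeds $2^{-k/2}$, and $\Omega(1/\eps)$ below it. To our
knowledge, \cite{Bla08} and~\cite{CSTWX} remain the best published bounds; see the account
in~\cite{BH}.

Apart from logarithmic factors, these results leave three polynomial gaps. The first arises when
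$k=n-o(n)$. The theorem of~\cite{CSTWX} does not apply there, and the lower bounds of
\cite{Bla08,STW}, which need only $k+1$ variables, are at most $\widetilde O(k)/\eps$. The second
arises when $\delta$ is small: repetition multiplies the upper bound by $\log(1/\delta)$, while the
lower bound of~\cite{CSTWX} does not grow. The third arises for testers \emph{with gap $g$}, which
must accept $k$-juntas but need only reject functions that are $\eps$-far from $(k+g)$-juntas. Ron
and Tsur~\cite{RT} gave bounds nearly linear in $k$ when $g=\Theta(k)$, which raises the question
of how the non-adaptive complexity descends from $k^{3/2}$ as $g$ grows.

\subsection{Our results}

Throughout the paper we write
\[
r=\min\{k,\,n-k\}\qquad\text{and}\qquad\Lambda=\log_2(2k/r)\ge1 .
\]
Our first theorem removes the hypothesis $k\le\alpha n$ from the theorem of~\cite{CSTWX}.

\begin{theorem}\label{thm:intro}
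Fix $c\in(0,1)$. Let $k$ be sufficiently large, let $n>k$, and let $2^{-(1-c)k}\le\eps\le1/6$. The
non-adaptive query complexity of $\eps$-testing $k$-juntas is $\Theta(k\sqrt r\,\Lambda/\eps)$.
\end{theorem}

Thus the complexity is $\Theta(k\log k/\eps)$ when $n=k+1$, and $\Theta(k^{3/2}/\eps)$ when
$n-k=\Omega(k)$. When $n-k=\Theta(k^{2/3})$ it is $\Theta(k^{4/3}\log k/\eps)$, which improves both
the lower and the upper bounds quoted above by a power of $k$. The complexity is always
$\Omega(k\log k/\eps)$, so by~\cite{Bla09} adaptivity helps for every $n>k$ once $\eps=o(1)$ in
this range.

Theorem~\ref{thm:intro} is the case $g=0$, $\delta=1/3$ of our main result.

\begin{theorem}\label{thm:main}
Let $c,k,n,\eps$ be as in Theorem~\ref{thm:intro}. Let $0\le g\le r/2$ be an integer, let
$0<\delta\le1/3$, and put $L=\ln(1/\delta)$ and $\ell=\min\{r,L\}$. Assume $L\le2^{ck/3}$ if
$n\le2k$, and $L\le k/\log^{16}k$ if $n>2k$. The non-adaptive query complexity of $\eps$-testing
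$k$-juntas with gap $g$ and error $\delta$ is
\begin{equation}\label{eq:main}
\Theta\left(\frac k\eps\left(\frac{r\ell}{g+\sqrt{r\ell}}\cdot\Lambda+L\right)\right),
\end{equation}
where the implied constants depend only on $c$.
\end{theorem}

To illustrate, take $n\ge2k$. With $g=0$ the bound is $\Theta(k^{3/2}\sqrt{\log(1/\delta)}/\eps)$.
(A square-root dependence of this kind is known for identity testing of distributions~\cite{DGPP}.)
With constant error the bound is $\Theta\big(k^2/((g+\sqrt k)\eps)\big)$, so a gap begins to save
queries exactly when it passes $\sqrt k$.

Two ranges remain open. We do not treat $\eps\le2^{-k+o(k)}$. Some such restriction is necessary,
since for $n=k+1$ the whole truth table has only $2^{k+1}$ entries. Also, when $n>2k$ and
$k/\log^{16}k<L\le 2^{ck/3}$, we prove only the lower bound in~\eqref{eq:main}.

\subsection{High-level overview of our approach}

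Theorem~\ref{thm:main} is immediate from the next two theorems. The first distinguishes the
\emph{completeness error} $\delta_1$, which bounds the probability of rejecting a $k$-junta, from
the \emph{soundness error} $\delta_2$, which bounds the probability of accepting a far function.

\begin{theorem}\label{thm:lower}
Let $c,k,n,\eps,g$ be as in Theorem~\ref{thm:main}. Let $0\le\delta_1\le1/3$ and
$\exp(-2^{ck/3})\le\delta_2\le1/3$, and put $\ell=\min\{r,\ln(1/\delta_1)\}$, with $\ell=r$ if
$\delta_1=0$. A non-adaptive $\eps$-tester for $k$-juntas with gap $g$ and errors
$\delta_1,\delta_2$ has query complexity
\[
\Omega\left(\frac k\eps\left(\frac{r\ell}{g+\sqrt{r\ell}}\cdot\Lambda+\ln\frac1{\delta_2}\right)\right).
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $n>k\ge2$ and $0\le g\le r/2$ be integers, $0<\eps<1$, $0<\delta\le1/3$, $L=\ln(1/\delta)$ and
$\ell=\min\{r,L\}$. If $n>2k$, assume $L\le k/\log^{16}k$. There is a non-adaptive $\eps$-tester
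for $k$-juntas with gap $g$ and error $\delta$ whose query complexity is at most an absolute
constant times the expression in~\eqref{eq:main}.
\end{theorem}

We begin with an informal account of the lower bound. Its starting point is the addressing
construction of~\cite{CSTWX}, and we also follow that paper in reducing the tester's view to one
bit per variable. A random set $M$ of variables forms an address, and each address selects a
function of a sparse random set of the other variables. We take these functions to be parities, as
is done in~\cite{LW}. A hidden set $Z$ of variables is never used, and the tester has to decide
whether $|Z|\ge r$ or $|Z|\le r-g-t$. Each remaining variable is used at about an $\eps/t$ fraction
of the addresses.

There are two new steps. In~\cite{CSTWX}, the power of a query set is limited by showing that
queries with a common address are close in Hamming distance. We instead make the \emph{size} of $M$
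random. The number of addresses at which the queries vary a coordinate $i$ equals the growth in the
number of distinct addresses when $i$ is added to $M$. These increments telescope, much as when one
integrates the Margulis--Russo formula. Hence any $q$ queries examine an average variable at only
$O(q/k)$ addresses. The second step exploits the fact that a relevant variable which has not been
noticed looks just like a member of $Z$. Such variables hide the size of $Z$ until each variable has
been examined about $(t/\eps)\log(2k/r)$ times. We capture this by a divergence bound that is linear
in the number of examinations, and then take $t\approx g+\sqrt{r\ell}$.

The upper bound uses the independence test of~\cite{FKRSS}. It also uses the observation of
Blais~\cite{Bla08} that a far function has, for some $G$, about $k+G$ variables of influence roughly
$\eps/G$, unless its influence is spread very thinly. The task is then to count relevant variables.
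Making sure that each one is noticed would be too costly. Instead we examine each block of variables
a \emph{random} number of times and reweight late discoveries, which is the debiasing method of
McLeish~\cite{McL} and of Rhee and Glynn~\cite{RG}. We apply it to an exponential of the count and
multiply the estimates, in the manner of testing by betting~\cite{WR}. Completeness then needs only
a first moment, however small the influences of a junta may be. Soundness needs a second moment, but
only for the variables of large influence. The resulting exponential tails give the square-root
dependence on $\log(1/\delta)$.

\subsection{Organization and notation}

Section~\ref{sec:dist} defines the hard distributions, Section~\ref{sec:view} simplifies the
tester's view of them, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.
Section~\ref{sec:gc} introduces a counting problem, Section~\ref{sec:tester} derives
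Theorem~\ref{thm:upper} from an algorithm for it, and Section~\ref{sec:alg} supplies that algorithm.

Random objects are set in boldface until they are fixed, and $\log$ has base two. The restriction
of a string $x$ to a set $S$ of coordinates is $x_{|S}$. An \emph{$i$-edge} is a pair of strings that
differ only in coordinate $i$; it is \emph{bichromatic} if $f$ differs on them. If $\rv Y$ is a sum of
independent $0/1$ variables with mean $\mu$, and $a>0$, the Chernoff bounds state that
\begin{equation}\label{eq:chernoff}
\Pr[\rv Y\le\mu-a]\le e^{-a^2/(2\mu)},\qquad\Pr[\rv Y\ge\mu+a]\le e^{-a^2/(2\mu+a)}.
\end{equation}
If an algorithm errs on an input with probability at most $\gamma\le1/3$, the majority of an odd
number $h$ of independent runs errs with probability at most
\begin{equation}\label{eq:maj}
(4\gamma(1-\gamma))^{h/2}\le\gamma^{h/20}.
\end{equation}
The Kullback--Leibler divergence $\KL$ is measured in nats. We use its chain rule, its convexity
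and the data processing inequality. The last gives $\KL(P\|Q)\ge P(E)\ln(1/Q(E))-\ln2$ for every
event $E$. In particular,
\begin{equation}\label{eq:event}
P(E)\ge\tfrac12,\quad Q(E)\le2e^{-x},\quad x\ge5\qquad\Longrightarrow\qquad\KL(P\|Q)\ge x/4 .
\end{equation}

\section{The hard distributions}\label{sec:dist}

In Sections~\ref{sec:dist}--\ref{sec:lower} the parameters are those of Theorem~\ref{thm:lower}, and
implied constants may depend on $c$. Adding dummy variables preserves $k$-juntas. It cannot decrease
the distance to $(k+g)$-juntas, because we may fix the dummy variables of an approximating junta to
their best values. We may therefore assume $n=k+r\le2k$. For an integer $t\ge1$, to be chosen later,
set
\[
d=\lfloor ck/4\rfloor,\qquad\nu=\frac1t\ln\frac1{1-3\eps}\le\frac{6\eps}t,\qquad\beta=\exp(-2^{ck/3}).
\]
Each of our distributions generates a function $\rv f$ in four steps.
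\begin{enumerate}
\item Pick $\rv j$ uniformly from $\{k-2d,\dots,k-d-1\}$, and then a uniform set $\rv M\subseteq[n]$ of
size $\rv j$. Let $\rv U=[n]\setminus\rv M$ and $\rv m=|\rv U|$, so that $r+d<\rv m\le2k$.
\item Pick $\rv Z\subseteq\rv U$ by a rule specified in Section~\ref{sec:lower}.
\item Independently for each \emph{address} $a\in\zo^{\rv M}$, pick a uniform bit $\rv z_a$ and an
independent set $\rv S_a$. The set contains each element of $\rv U\setminus\rv Z$ independently with
probability $1-e^{-\nu}$, and no other elements.
\item Let $\rv f(x)=\rv z_a\oplus\bigoplus_{i\in\rv S_a}x_i$, where $a=x_{|\rv M}$.
\end{enumerate}

\begin{lemma}\label{lem:far}
Fix $M$ and $Z$. If $|Z|\ge r$, then $\rv f$ is a $k$-junta. If $|Z|\le r-g-t$, then $\rv f$ is
$\eps$-far from $(k+g)$-juntas with probability at least $1-\beta$.
\end{lemma}

\begin{proof}
No variable in $Z$ is relevant, which gives the first statement. For the second, let $N=2^{|M|}$,
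so that $\eps N\ge2^{ck/2}$. A $(k+g)$-junta ignores at least $r-g$ variables, and at least $t$ of
these lie outside $Z$. So it ignores either some $i\in M$ or some $V\subseteq U\setminus Z$ of size $t$.

Fix $i\in M$ and group the addresses into $N/2$ pairs that differ only in coordinate $i$. For each
pair, consider the fraction of $i$-edges between the two subcubes that are bichromatic. These
fractions are independent, and each has mean $1/2$ because of the bits $\rv z_a$. By Hoeffding's
inequality their average is at least $1/3$, except with probability $e^{-N/36}$. A function that
ignores $i$ disagrees with $\rv f$ at one end of each bichromatic $i$-edge, so its distance from
$\rv f$ is then at least $1/6\ge\eps$.

Now fix $V$. Each $\rv S_a$ meets $V$ independently with probability $1-e^{-\nu t}=3\eps$.
By~\eqref{eq:chernoff}, at least $2\eps N$ of them do, except with probability $e^{-\eps N/6}$. If
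$i\in\rv S_a\cap V$, then all $i$-edges with address $a$ are bichromatic, so a function that ignores
$V$ disagrees with $\rv f$ on half of that subcube. Its distance from $\rv f$ is then at least $\eps$.

A union bound over $i$ and $V$ gives failure probability at most
$ne^{-N/36}+2^ne^{-\eps N/6}\le\beta$ for large $k$.
\end{proof}

\section{Reducing the tester's view to one bit per variable}\label{sec:view}

Fix a set $X$ of at most $q$ queries. Given $M$, let $T_a\subseteq U$ be the set of coordinates on
which some two queries with address $a$ differ. For $i\in U$ define
\[
w_i=|\{a:i\in T_a\}|,\qquad u_i=\nu w_i,\qquad\text{and let}\qquad\bar u=\frac1m\sum_{i\in U}u_i .
\]
Let $\rv b_i=1$ if $i\in\rv S_a\cap T_a$ for some $a$, and let $\rv b_i=0$ otherwise. Given $M$ and $Z$
these bits are independent. We have $\rv b_i=0$ for $i\in Z$, and $\Pr[\rv b_i=1]=1-e^{-u_i}$ for
$i\notin Z$. The next lemma adapts the reductions in \cite[Sections 4 and 5.1]{CSTWX}.

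\begin{lemma}\label{lem:sim}
Given $X$, $M$ and $t$, there is a randomized map that, for every $Z$, takes $\rv b$ to a string
distributed as $(\rv f(x))_{x\in X}$. The map does not depend on $Z$.
\end{lemma}

\begin{proof}
For each $i\in U$, independently, generate the $w_i$ indicators of the events $i\in\rv S_a$, where
$a$ ranges over the addresses with $i\in T_a$. If $\rv b_i=0$, set them all to zero. If $\rv b_i=1$,
draw them as independent bits of mean $1-e^{-\nu}$, conditioned on not all being zero. For every $Z$,
this gives the sets $\rv S_a\cap T_a$ their correct joint law. A query $x$ with address $a$ has answer
\[
\rv z'_a\oplus\bigoplus_{i\in\rv S_a\cap T_a}x_i,\qquad\text{where}\quad
\rv z'_a=\rv z_a\oplus\bigoplus_{i\in\rv S_a\setminus T_a}x_i .
\]
By the definition of $T_a$, the bit $\rv z'_a$ is common to all such queries. The bits $\rv z'_a$ are
uniform, mutually independent and independent of all the sets, so the map can draw them afresh.
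\end{proof}

The random size of $\rv M$ is needed only for the following lemma.

\begin{lemma}\label{lem:telescope}
For every $X$ with $|X|\le q$ we have $\E_{\rv M}[\bar u]\le6\eps q/(td)$.
\end{lemma}

\begin{proof}
Let $A(S)=|\{x_{|S}:x\in X\}|$, and let $A_j\in[0,q]$ be the mean of $A(S)$ over sets of size $j$.
An address $a$ that occurs in $X$ has two extensions to $M\cup\{i\}$ occurring in $X$ if $i\in T_a$,
and one otherwise. Hence $w_i=A(M\cup\{i\})-A(M)$. Adding a uniform outside element to a uniform
$j$-set produces a uniform $(j+1)$-set. Therefore
\[
\E_{\rv M}[\bar u]=\frac\nu d\sum_{j=k-2d}^{k-d-1}(A_{j+1}-A_j)\le\frac{\nu q}d\le\frac{6\eps q}{td}.\qedhere
\]
\end{proof}

\section{A lower bound for non-adaptive testers}\label{sec:lower}

Consider a $q$-query tester as in Theorem~\ref{thm:lower}. By~\eqref{eq:maj}, taking the majority of
$101$ runs replaces each $\delta_i$ by $\min\{\delta_i,e^{-5}\}$. The claimed bound does not decrease
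under this change, so we assume $\delta_1,\delta_2\le e^{-5}$. We still have $\delta_2\ge\beta$ for
large $k$.

We use two pairs of distributions $(\Dyes,\Dno)$, one for each term of the theorem. The members of a
pair share the value of $t$ and differ only in the rule for $\rv Z$. Let $\Pyes$ and $\Pno$ be the
corresponding joint laws of the tester's coins, $\rv M$, and the answers. The coins determine $X$ and
are independent of $\rv M$. By the chain rule and Lemma~\ref{lem:sim}, the divergence between $\Pyes$
and $\Pno$, in either order, is at most the average over $X$ and $M$ of the corresponding divergence
between the two laws of $\rv b$.

Theorem~\ref{thm:lower} is the combination of Lemmas~\ref{lem:first} and~\ref{lem:second}.

\subsection{The cost of a small completeness error}

\begin{lemma}\label{lem:first}
$q=\Omega\Big(\dfrac k\eps\cdot\dfrac{r\ell}{g+\sqrt{r\ell}}\cdot\Lambda\Big)$.
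\end{lemma}

\begin{proof}
Define
\begin{gather*}
\ell_0=\min\Big\{\ln\frac1{\delta_1},\ 5r,\ \frac{d^2}{144k}\Big\},\qquad\sigma=\sqrt{r\ell_0},\qquad
t=\min\{r-g,\ \lceil g+\sigma\rceil\},\\
\mu=r+6\sigma,\qquad\mu'=\max\{0,\ r-g-t-6\sigma\}.
\end{gather*}
For large $k$ we have $\ell_0\ge5$ and $\ell_0=\Theta(\ell)$. The definition of $\ell_0$ also gives
$\ell_0\le\sqrt5\,\sigma$, $\sigma\le\sqrt5\,r$ and $6\sigma\le d/2$. Since $g\le r/2$, it follows that
\begin{equation}\label{eq:params}
t\ge(g+\sigma)/6,\qquad\mu-\mu'\le g+t+12\sigma\le14(g+\sigma),\qquad r\le\mu\le15r .
\end{equation}
Each element of $U$ joins $\rv Z$ independently, with probability $p=\mu/m$ under $\Dyes$ and with
probability $p'=\mu'/m$ under $\Dno$. From $r+d<m\le2k$ we get
\begin{equation}\label{eq:p}
1-p\ge\frac d{4k}=\Omega(1),\qquad\ln\Big(1+\frac1p\Big)\ge\ln\Big(1+\frac d{15r}\Big)=\Omega(\Lambda).
\end{equation}

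We have $\ell_0(2r+12\sigma)\le(2+12\sqrt5)\sigma^2\le(6\sigma)^2$. So \eqref{eq:chernoff} with
$a=6\sigma$ shows that $|\rv Z|<r$ has probability at most $e^{-\ell_0}$ under $\Dyes$. It likewise shows
that $|\rv Z|>r-g-t$ has probability at most $e^{-\ell_0}$ under $\Dno$; if $\mu'=0$ this event is
impossible. By Lemma~\ref{lem:far}, the tester rejects with probability at most $2e^{-\ell_0}$ under
$\Dyes$, and with probability at least $1-e^{-\ell_0}-\beta-\delta_2\ge1/2$ under $\Dno$. Thus
\eqref{eq:event} gives $\KL(\Pno\|\Pyes)\ge\ell_0/4$.

For the opposite direction we use a claim whose proof is given below.

\begin{claim}\label{cl:kl}
Let $0\le p'\le p$ with $0<p<1$, let $u\ge0$, and put $\phi=1-e^{-u}$. Then
\[
\KL\big(\mathrm{Ber}((1-p')\phi)\,\big\|\,\mathrm{Ber}((1-p)\phi)\big)\le
\frac{(p-p')^2}{p(1-p)}\cdot\frac u{\ln(1+1/p)} .
\]
\end{claim}

Given $X$ and $M$, the bits $\rv b_i$ are independent under both distributions, and the two laws of
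$\rv b_i$ are those of the claim with $u=u_i$. Summing over $i\in U$ bounds the divergence by
\[
\frac{(\mu-\mu')^2}{\mu\,(1-p)\ln(1+1/p)}\cdot\bar u=O\Big(\frac{(g+\sigma)^2}{r\Lambda}\Big)\cdot\bar u ,
\]
where we used \eqref{eq:params} and~\eqref{eq:p}. Now average, using Lemma~\ref{lem:telescope} and
$t\ge(g+\sigma)/6$:
\[
\frac{\ell_0}4\le\KL(\Pno\|\Pyes)=O\Big(\frac{(g+\sigma)\,\eps q}{r\Lambda k}\Big).
\]
Solving for $q$ and recalling that $\ell_0=\Theta(\ell)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:kl}]
Both sides vanish at $u=0$, so let $u>0$. The standard bound
$\KL(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$ shows that the left side is at most
\[
\frac{(p-p')^2}{1-p}\cdot\frac\phi{1-\phi+p\phi}\le\frac{(p-p')^2}{1-p}\cdot\min\Big\{e^u-1,\ \frac1p\Big\}.
\]
Let $u^*=\ln(1+1/p)$. If $u\le u^*$, convexity gives $e^u-1\le(u/u^*)(e^{u^*}-1)=u/(pu^*)$. If
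$u\ge u^*$, then $1/p\le u/(pu^*)$.
\end{proof}

\subsection{The cost of a small soundness error}

\begin{lemma}\label{lem:second}
$q=\Omega\big((k/\eps)\ln(1/\delta_2)\big)$.
\end{lemma}

\begin{proof}
Take $t=r-g\ge r/2$. Let $\rv Z$ be a uniform $r$-subset of $U$ under $\Dyes$, and let it be empty under
$\Dno$. By Lemma~\ref{lem:far}, the tester accepts with probability at least $1/2$ under $\Dyes$ and at
most $\delta_2+\beta\le2\delta_2$ under $\Dno$. Hence $\KL(\Pyes\|\Pno)\ge\frac14\ln(1/\delta_2)$
by~\eqref{eq:event}.

Fix $X$ and $M$. The divergence of the law of $\rv b$ given $Z$ from its law given the empty set is
$\sum_{i\in Z}\KL(\mathrm{Ber}(0)\|\mathrm{Ber}(1-e^{-u_i}))=\sum_{i\in Z}u_i$. The mean of this over
$r$-subsets is $r\bar u$. Convexity and Lemma~\ref{lem:telescope} now give
$\KL(\Pyes\|\Pno)\le12\eps q/d$.
\end{proof}

\section{The Gap-Count (GC) problem}\label{sec:gc}

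We turn to Theorem~\ref{thm:upper}. From here on $n>k$ is arbitrary and implied constants are absolute.

To \emph{probe} a set $S\subseteq[n]$ is to query a uniform point $\rv x$ and the point $\rv y$ obtained
from it by resampling the coordinates in $S$. This is the independence test of~\cite{FKRSS}. The probe
\emph{fires} if $f(\rv x)\ne f(\rv y)$. In terms of the Fourier coefficients of $F=(-1)^f$, it fires with
probability
\begin{equation}\label{eq:inf}
\Inf(S)=\frac12\sum_{T:\,T\cap S\ne\emptyset}\widehat F(T)^2 .
\end{equation}
Call a variable $i$ \emph{$\theta$-strong} if $\Inf(\{i\})\ge\theta$, and let $\rel(S)$ be the number of
relevant variables in $S$. A probe of $S$ never fires if $\rel(S)=0$. It fires with probability at least
$\theta$ if $S$ contains a $\theta$-strong variable.

The \emph{cost} of a non-adaptive algorithm is its expected number of queries. Working with cost loses
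nothing. The event that the number of queries is at most twice the cost has probability at least $1/2$
and does not depend on $f$. Conditioning the coins on it yields a worst-case query bound and at most
doubles each error probability.

Let $1\le G\le r$ be an integer and let $0<\theta\le1$. The problem $\GC(G,\theta)$ is to accept if $f$
is a $k$-junta, and to reject if $f$ has at least $k+G$ variables that are $\theta$-strong.
Section~\ref{sec:alg} establishes the following.

\begin{lemma}\label{lem:gc}
For every $L\ge1$, the problem $\GC(G,\theta)$ has a non-adaptive algorithm with error $e^{-L}$ and cost
$O(kW_G/\theta)$, where
\[
W_G=\begin{cases}\Lambda\cdot rL/G^2&\text{if }G\ge\sqrt{rL},\\[2pt]
\Lambda\cdot(1+L/G)\log^4(2rL/G^2)&\text{if }G<\sqrt{rL}.\end{cases}
\]
\end{lemma}

\section{Reducing from junta testing to GC}\label{sec:tester}

This section proves Theorem~\ref{thm:upper}, given Lemma~\ref{lem:gc}. For the analysis only, number the
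variables so that $\lambda_i=\Inf(\{i\})$ is non-increasing in $i$. Following the ``unique variation''
of~\cite{FKRSS}, put $v_i=\frac12\sum_{T:\max T=i}\widehat F(T)^2$. By~\eqref{eq:inf} we have
$v_i\le\lambda_i$, and $\Inf(S)\ge\sum_{i\in S}v_i$ for every $S$.

Suppose $f$ is $\eps$-far from $(k+g)$-juntas, and let $\rv\rho$ be the conditional mean of $f$ given the
first $k+g$ variables. Rounding $\rv\rho$ gives a $(k+g)$-junta, so
\begin{equation}\label{eq:tail}
\eps\le\E\big[\min\{\rv\rho,1-\rv\rho\}\big]\le\E\big[2\rv\rho(1-\rv\rho)\big]
=\Inf(\{k+g+1,\dots,n\})=\sum_{i>k+g}v_i .
\end{equation}
We use \GC\ for the middle terms of this sum, and two simple tests for its two ends.

\begin{claim}[Head test]\label{cl:head}
Let $n\le2k$ and $1\le h\le r$. There is a non-adaptive test of cost
$O\big((k/\eps)(h\log(2k/h)+L)\big)$ that always accepts $k$-juntas, and that rejects with probability
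at least $1-\delta/4$ if $\sum_{i=1}^h\lambda_{k+i}\ge\eps/2$.
\end{claim}

\begin{proof}
Probe every variable $Q=\lceil(2/\eps)(h\ln(2ek/h)+L+2)\rceil$ times, and reject if more than $k$
variables fire. If the test accepts, then some $h$ of the first $k+h$ variables never fire. Under the
hypothesis, any $h$ of them have influences summing to at least $\eps/2$. So the test accepts with
probability at most $\binom{k+h}he^{-Q\eps/2}\le e^{-L-2}\le\delta/4$.
\end{proof}

\begin{claim}[Tail test]\label{cl:tail}
Let $n>2k$. There is a non-adaptive test of cost $O(kL/\eps)$ and error $\delta/4$ that accepts
$k$-juntas, and rejects if $\sum_{i>2k}v_i\ge\eps/2$ and $\lambda_{2k+1}\le\eps/(200k)$.
\end{claim}

\begin{proof}
In one trial, put each variable into $\rv S$ independently with probability $1/(2k)$, and probe $\rv S$ a
total of $\lceil24k/\eps\rceil$ times. For a $k$-junta, some probe fires with probability at most $1/2$.

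In the other case let $\rv Y=\sum_{i\in\rv S,\,i>2k}v_i$. Then $\E\rv Y\ge\eps/(4k)$ and
$\Var\,\rv Y\le\frac\eps{200k}\E\rv Y$. By Chebyshev's inequality, $\Inf(\rv S)\ge\rv Y\ge\eps/(8k)$ except
with probability $0.08$. So some probe fires with probability at least $1-0.08-e^{-3}>0.87$.

Run $O(L)$ trials and reject if more than two thirds of them contain a probe that fires. Hoeffding's
inequality gives the error bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose first that $n\le2k$ and $L\ge r$. By~\eqref{eq:tail}, the head test with $h=r$ is a valid tester.
It makes $O((k/\eps)(r\Lambda+L))$ queries, which is the required bound because $r^2/(g+r)\ge2r/3$.

In all other cases $\ell=L\le r$. Put $\sigma=\sqrt{rL}\in[L,r]$ and $s=g+\sigma$. It suffices to achieve
error $\delta/2$ at cost $O\big((k/\eps)(\sigma^2\Lambda/s+L)\big)$. Let
\[
G_0=\begin{cases}\max\{g+1,\lceil L\rceil\}&\text{if }n\le2k,\\ g+1&\text{if }n>2k,\end{cases}
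\qquad\mathcal G=\{G_0,2G_0,4G_0,\dots\}\cap[1,r],
\]
and note that $G_0\le r$. For $G\in\mathcal G$ let $j_G=1+|\log(G/s)|$ and
$\theta_G=\eps/(400\,G\,j_G^2)$. Each positive integer equals $\lfloor j_G\rfloor$ for at most two
values of $G$, so
\begin{equation}\label{eq:sums}
\sum_{G\in\mathcal G}j_G^{-2}\le4,\qquad\sum_{G\in\mathcal G}\delta^{4j_G}\le\delta/4 .
\end{equation}
The tester runs all of the following, and rejects if any of them does.
\begin{enumerate}
\item For each $G\in\mathcal G$, solve $\GC(G,\theta_G)$ with error $\delta^{4j_G}$. By~\eqref{eq:maj},
$O(j_G)$ runs of the algorithm of Lemma~\ref{lem:gc} suffice.
\item If $n\le2k$ and $G_0>g+1$, run the head test with $h=G_0-1$.
\item If $n>2k$, run the tail test.
\end{enumerate}

\emph{Correctness.} By~\eqref{eq:sums}, a $k$-junta is rejected with probability at most $\delta/2$. Let
$f$ be $\eps$-far from $(k+g)$-juntas. We show that one of the steps rejects with probability at least
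$1-\delta/4$. If $\lambda_{k+G}\ge\theta_G$ for some $G\in\mathcal G$, then step~1 does. Otherwise
\[
\sum_{i=G_0}^rv_{k+i}\le\sum_{G\in\mathcal G}G\,\lambda_{k+G}\le\frac\eps{400}\sum_{G\in\mathcal G}j_G^{-2}<\frac\eps2 .
\]
If $n\le2k$, then $n=k+r$ and \eqref{eq:tail} forces $\sum_{i=g+1}^{G_0-1}\lambda_{k+i}\ge\eps/2$. In
particular $G_0>g+1$, so step~2 is run, and Claim~\ref{cl:head} applies. If $n>2k$, then \eqref{eq:tail}
forces $\sum_{i>2k}v_i\ge\eps/2$. The largest $G\in\mathcal G$ exceeds $k/2$, so
$\lambda_{2k+1}\le\lambda_{k+G}<\theta_G\le\eps/(200k)$, and Claim~\ref{cl:tail} applies.

\emph{Cost.} Step~3 costs $O(kL/\eps)$. Step~2 is run only if $g<h<L\le\sigma$. In that case
$s\le2\sigma$, and
\[
h\log(2k/h)=h\Lambda+h\log(r/h)=O(\sqrt{rh}\,\Lambda)=O(\sigma^2\Lambda/s).
\]
Step~1 costs $O(k/\eps)\cdot\sum_Gj_G^3\,G\,W_G$, and we split this sum at $\sigma$.

Every $G\in\mathcal G$ exceeds $g$, so those with $G\ge\sigma$ satisfy $G\ge s/2$. They contribute
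$\sigma^2\Lambda\sum j_G^3/G=O(\sigma^2\Lambda/s)$.

If some $G\in\mathcal G$ is below $\sigma$, then $g<\sigma$ and hence $\sigma\le s\le2\sigma$. For such $G$
we have $\log(2\sigma^2/G^2)\le2j_G$, so these values contribute $O(\Lambda)\sum_{G<\sigma}j_G^7(G+L)$.
Here $\sum_{G<\sigma}j_G^7G=O(\sigma)$. When $n\le2k$ we have $L\le G$, so the terms with $L$ obey the
same bound. When $n>2k$ they sum to $O(L\log^8k)$, which is $O(\sqrt{kL})=O(\sigma)$ by the assumption
on $L$. The contribution is therefore $O(\sigma\Lambda)=O(\sigma^2\Lambda/s)$.
\end{proof}

\section{An upper bound on the non-adaptive query complexity of GC}\label{sec:alg}

Section~\ref{sec:sc} reduces \GC\ to counting within a known set of variables, and
Section~\ref{sec:scalg} solves that problem.

\subsection{Subset-Count (SC)}\label{sec:sc}

Let $V\subseteq[n]$, let $K$ and $\Delta>0$ be real, and let $0<\theta\le1$. The problem
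$\SC(V,K,\Delta,\theta)$ is to accept if $\rel(V)\le K$, and to reject if $V$ contains at least
$K+\Delta$ variables that are $\theta$-strong. Below, ``strong'' means $\theta$-strong.

\begin{lemma}\label{lem:sc}
For every $L>0$, the problem $\SC(V,K,\Delta,\theta)$ can be solved non-adaptively with error $e^{-L}$
at either of the following costs:
\begin{itemize}
\item[(a)] $O\big((1+L/\Delta)\cdot(|V|/\theta)\cdot\log(2+|V|L/\Delta^2)\big)$;
\item[(b)] $O\big((1+L/\Delta)\cdot(N/\theta)\cdot\log^4(2+NL/\Delta^2)\big)$, provided $K\ge0$, where
$N=\lceil K+\Delta\rceil$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gc} assuming Lemma~\ref{lem:sc}]
Let $L'=L+2\le3L$. We invoke Lemma~\ref{lem:sc} with error $e^{-L'}$, using (a) if $n\le2k$ and (b) if
$n>2k$. In the latter case $r=k$ and $\Lambda=1$.

Suppose first that $G^2<64rL'$. Take $V=[n]$, $K=k$ and $\Delta=G$, so that $|V|\le2k$ in case (a) and
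$N\le2k$ in case (b). Since $\log(2+2kL/G^2)\le\Lambda+\log(1+rL/G^2)$, the cost is
\[
O\big((k/\theta)\cdot\Lambda\,(1+L/G)\log^4(2+rL/G^2)\big).
\]
This is the required bound when $G<\sqrt{rL}$. When $G\ge\sqrt{rL}$ we have $L\le G^2/r\le G$ and
$1/192\le rL/G^2\le1$, so it is again the required bound.

Now suppose that $G^2\ge64rL'$. Put each variable into $\rv V$ independently with probability
$p=64rL'/G^2$, and let $\Delta=pG/2\ge32L'$. For a fixed set $A$, the bounds~\eqref{eq:chernoff} give
\begin{equation}\label{eq:sample}
\begin{aligned}
\Pr\big[|A\cap\rv V|\le p|A|-pG/4\big]&\le e^{-L'}&&\text{if }|A|\le2r,\\
\Pr\big[|A\cap\rv V|\ge p|A|+pG/4\big]&\le e^{-L'}&&\text{if }|A|\le r.
\end{aligned}
\end{equation}

If $n>2k$, take $K=pk+pG/4$. Apply~\eqref{eq:sample} to the relevant variables of a $k$-junta, or to a
set of $k+G$ strong variables. Except with probability $e^{-L'}$, the instance of \SC\ has the same
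answer as the instance of \GC. We have $N=O(pk)$ and $NL'/\Delta^2=O(1)$, so the cost is $O(pk/\theta)$.

If $n\le2k$, we count from the other side and take $K=|\rv V|-pr+pG/4$. Apply~\eqref{eq:sample} to a set
of $r$ irrelevant variables of a $k$-junta, or to the at most $r-G$ variables that are not strong. Again
the answer is preserved except with probability $e^{-L'}$. If $|\rv V|>2pn$ we accept without making
queries; this has probability at most $e^{-pn/3}\le e^{-L'}$. Otherwise $|\rv V|L'/\Delta^2\le k/(4r)$,
so the cost is $O(pk\Lambda/\theta)$.

In both cases the cost is $O(kW_G/\theta)$ and the error is at most $3e^{-L'}\le e^{-L}$.
\end{proof}

\subsection{An algorithm for SC}\label{sec:scalg}

A \emph{counter} for $B\subseteq[n]$ is a non-adaptive randomized procedure whose output is always an
integer between $0$ and $\rel(B)$. A counter may undercount. The next claim, proved at the end of the
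section, corrects for this.

\begin{claim}\label{cl:score}
Let $R\ge1$ be an integer and let $0<\eta\le1$. Using at most $2R$ runs of a counter for $B$ in
expectation, one can non-adaptively compute a number $\rv\Phi\ge1$ with the following properties.
\begin{itemize}
\item[(i)] $\E[\rv\Phi]\le e^{\eta\,\rel(B)}$.
\item[(ii)] For all integers $m\ge1$ and all $\pi>0$ such that the counter outputs at least $m$ with
probability at least $\pi$,
\[
\E\big[e^{\eta m}/\rv\Phi\big]\le1+8\eta^2m^2e^m\,\pi^{-2}e^{-\pi R}.
\]
\end{itemize}
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:sc}]
Let $L_0=\min\{L,\Delta/4\}$ and $\eta=4L_0/\Delta\le1$. We partition $V$ into blocks, compute the number
$\rv\Phi_B$ of Claim~\ref{cl:score} independently for each block $B$, and form
\[
\rv\Psi=e^{-\eta(K+\Delta/2)}\prod_B\rv\Phi_B .
\]
If $\rel(V)\le K$, then (i) gives $\E[\rv\Psi]\le e^{-\eta\Delta/2}=e^{-2L_0}$.

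In the other case, fix a set $H\subseteq V$ of at least $K+\Delta$ strong variables, and let
$m_B=|H\cap B|$. We will choose the partition, the counters and $R$, without knowledge of $H$, so that
\begin{equation}\label{eq:goal}
\E\Big[\prod_Be^{\eta m_B}/\rv\Phi_B\Big]\le e^{L_0}.
\end{equation}
This gives $\E[1/\rv\Psi]\le e^{-\eta\Delta/2}e^{L_0}=e^{-L_0}$.

The algorithm multiplies $\lceil L/L_0\rceil=O(1+L/\Delta)$ independent copies of $\rv\Psi$ and rejects
if the product is at least $1$. Markov's inequality, applied to the product or to its reciprocal, bounds
each error probability by $e^{-L}$. It remains to achieve~\eqref{eq:goal} at the stated costs. Blocks with
$m_B=0$ contribute factors of at most $1$, because $\rv\Phi_B\ge1$.

\medskip\noindent\emph{Part (a).} The blocks are the singletons of $V$. The counter probes its variable
$\lceil1/\theta\rceil$ times, and outputs $1$ if some probe fires and $0$ otherwise. For a strong variable
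we can use (ii) with $m=1$ and $\pi=1/2$. So the left side of~\eqref{eq:goal} is at most
$\exp(100\eta^2|V|e^{-R/2})$. This is at most $e^{L_0}$ once $e^{R/2}\ge1600|V|L_0/\Delta^2$, which holds
for some $R=O(\log(2+|V|L/\Delta^2))$. One copy of $\rv\Psi$ costs $O(|V|R/\theta)$.

\medskip\noindent\emph{Part (b).} Take $|H|=N$. Assign each variable of $V$ independently to one of $N$
blocks, chosen uniformly. The counter for a block does the following.
\begin{enumerate}
\item Choose an integer $h\ge1$ with probability $7\cdot8^{-h}$.
\item Assign each variable of the block independently to one of $4^h$ parts, chosen uniformly.
\item Probe each part $\lceil(h+1)/\theta\rceil$ times, and output the number of parts that fire.
\end{enumerate}
The parts are disjoint, so this is a counter. Its cost is $O(\sum_h2^{-h}h/\theta)=O(1/\theta)$.

Suppose the block contains $m\ge1$ elements of $H$, and let $h\ge1$ be least with $2^h\ge m$. This value is
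chosen with probability at least $7/(8m^3)$. The $m$ elements then land in distinct parts with probability
at least $1/2$. If they do, all of these parts fire with probability at least $1-me^{-h-1}\ge1/2$. So (ii)
applies with $\pi=1/(5m^3)$. Using $m^8\le e^{3m}$ and $m+R/(5m^3)\ge(R/5)^{1/4}$, we obtain
\[
\E\big[e^{\eta m}/\rv\Phi_B\big]\le1+200\eta^2m^8e^me^{-R/(5m^3)}\le1+\xi e^{5m},
\qquad\text{where}\quad\xi=200\eta^2e^{-(R/5)^{1/4}}.
\]
Given the partition, the $\rv\Phi_B$ are independent. Averaging over the partition and expanding the
product, the left side of~\eqref{eq:goal} is at most
\[
\E\prod_B\big(1+\xi e^{5m_B}\big)=\sum_{I\subseteq[N]}\xi^{|I|}\Big(1+\frac{(e^5-1)|I|}N\Big)^N
\le\big(1+\xi e^{e^5}\big)^N\le\exp\big(N\xi e^{e^5}\big).
\]
Since $\eta^2=16L_0^2/\Delta^2$, this is at most $e^{L_0}$ for some $R=O(\log^4(2+NL/\Delta^2))$. One copy
of $\rv\Psi$ costs $O(NR/\theta)$.
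\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:score}]
Draw an integer $\rv J$ with $\Pr[\rv J\ge j]=P_j:=\min\{1,R^2/j^2\}$ for $j\ge1$. Then $\rv J\ge R$ and
$\E\rv J=\sum_jP_j\le2R$. Consider an infinite sequence of independent runs of the counter, independent of
$\rv J$, of which we carry out only the first $\rv J$. Let $\rv C_j$ be the largest of the first $j$
outputs, with $\rv C_0=0$, and set
\[
\rv\Phi=1+\sum_{j=1}^{\rv J}\frac{e^{\eta\rv C_j}-e^{\eta\rv C_{j-1}}}{P_j}.
\]
All summands are nonnegative, so $\rv\Phi\ge1$. Given the runs, the expectation over $\rv J$ telescopes to
$\lim_je^{\eta\rv C_j}\le e^{\eta\,\rel(B)}$. This proves (i).

For (ii), define $\rv\Phi'$ in the same way with $\min\{\rv C_j,m\}$ in place of $\rv C_j$. No summand
increases, so $1\le\rv\Phi'\le\rv\Phi$. Let $y=e^{\eta m}$, and let $\rv\tau$ be the index of the first run
that outputs at least $m$. It is geometric with parameter at least $\pi$, so $\E[\rv\tau^2]\le2/\pi^2$.

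Given the runs, $\rv\Phi'$ has mean $y$. If $\rv\tau\le R$ it equals $y$. In general
$0\le\rv\Phi'-1\le(y-1)/P_{\rv\tau}$, so its conditional variance is at most $(y-1)^2/P_{\rv\tau}$. As the
conditional mean is constant and $\rv\tau$ is memoryless,
\[
\frac{\Var\,\rv\Phi'}{(y-1)^2}\le\E\Big[\frac{\rv\tau^2}{R^2}\,\mathbf 1\{\rv\tau>R\}\Big]
\le e^{-\pi R}\,\E\big[(1+\rv\tau/R)^2\big]\le4e^{-\pi R}\,\E[\rv\tau^2]\le\frac{8e^{-\pi R}}{\pi^2}.
\]
For every $x\ge1$,
\[
\frac yx=1-\frac{x-y}y+\frac{(x-y)^2}{xy}\le1-\frac{x-y}y+\frac{(x-y)^2}y .
\]
Taking $x=\rv\Phi'$ gives $\E[y/\rv\Phi]\le\E[y/\rv\Phi']\le1+\Var(\rv\Phi')/y$. Finally,
$y-1\le\eta my$ implies $(y-1)^2/y\le\eta^2m^2e^m$, and (ii) follows.
\end{proof}

\end{document}
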